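# Horizon × Memory: Sharp Limits of Residual Resampling for Lipschitz Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

ProbRes (Wang, Zhang and Wang, 2026) forecasts by feeding resampled residual vectors through a mean model and a volatility model. Its authors prove that the resampled law of one innovation is consistent. We determine how far this extends to $J$-step forecasts. Suppose there are $n$ residuals in $\mathbb R^d$, the innovation law is regular, both models are known exactly, and their outputs are Lipschitz in the last $M$ innovations, where $4\le J\le M/8\le n/16$. Then the forecast is uniformly consistent if and only if $JM=o(n^2/\log n)$ for $d=2$, and if and only if $JM=o(n^{1+2/d})$ for $d\ge3$. For $d\geq3$ we also find the exact order of the worst-case error. Beyond the threshold, we construct sequences of smooth stationary volatility models in which prediction intervals have arbitrarily small coverage. Sampling without replacement has the same threshold. If the last $M$ residuals are also withheld, the error falls to order $\sqrt{J/n}$, which is minimax optimal for $d\ge2$.

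## 1 Introduction

Risk management needs the distribution of a vector of returns many steps ahead. A convenient way to obtain it is to fit the conditional mean and volatility, store the normalized residuals, and simulate the fitted recursion with draws from that pool. ProbRes [1] does this with arbitrary forecasting architectures, and it draws whole residual vectors so as to keep cross-sectional dependence. Theorem 4.1 of [1] shows that the empirical distribution function of the pool is consistent. The validity of multi-step forecasts is then argued informally.

Modern architectures read long contexts, and this creates a difficulty that a statement about one innovation cannot detect. The residuals in the context also belong to the pool. A simulated path therefore contains exact copies of vectors that the model has just seen, whereas the true future contains none. With horizon $J$, memory $M$ and pool size $n$, a path contains about $JM/n$ such *echoes*.

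We ask how many echoes a smooth, stable model can tolerate. The answer depends on the dimension, as Table 1 shows.

**Table 1.** Uniform consistency of the $J$-step forecast with known mean and volatility functions, under Assumptions 1–3 below and $4\le J\le M/8\le n/16$.

| Resampling | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Whole pool, with or without replacement | if $J=o(n)$ | iff $JM=o(n^2/\log n)$ | iff $JM=o(n^{1+2/d})$ |
| Context withheld, without replacement | if $J=o(n)$ | iff $J=o(n)$ | iff $J=o(n)$ |

In the setting of Table 1, our contributions are the following.

- **A sharp threshold and rate:** We identify the range of validity of ProbRes for every $d\ge2$, and the order of its worst-case error for every $d\ge3$.
- **Failure of coverage:** Beyond the threshold, coverage can be arbitrarily close to zero. The examples vary with $n$ but meet the assumptions of [1] with fixed constants. For $d\ge3$ their innovations can be Gaussian.
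- **An optimal repair:** Changing the sampling step alone gives error $O(\sqrt{J/n})$. For $d\ge2$, no forecaster has a better worst-case rate.

## 2 Related work and motivations

**Bootstrap prediction.** Pan and Politis [2] developed forward bootstrap prediction intervals. Politis and Wu [3, 4] proved multi-step consistency in nonlinear and nonparametric autoregressions. Müller, Schick and Wefelmeyer [5] obtained efficient root-$n$ forecasts from von Mises statistics of residuals. These results, like [1], keep the horizon and the order fixed. Our repair uses Hoeffding's representation of U-statistics [6], and is related to the residual U-statistics of Schick and Wefelmeyer [7].

**Ties in resampling.** Repeated observations are a known cause of bootstrap failure, for which sampling without replacement is a standard remedy [8]. Two classical arguments apply to our problem. The birthday bound [9] gives consistency when $JM=o(n)$. The Mallows coupling of Bickel and Freedman [10] gives it when $J=o(n^{2/d})$, for $d\ge3$. Our range contains both. When $J\asymp M$, it extends the valid horizon from $o(\max\{n^{1/2},n^{2/d}\})$ to $o(n^{1/2+1/d})$, and shows that this is the end. We know of no earlier sharp result for this problem.

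**Motivation for using optimal transport.** A Lipschitz model can react to echoes only to the extent that they are expensive to transport away. This links the problem to random matching [11]. We use heat-kernel smoothing as in Ambrosio, Stra and Trevisan [12], the $\dot H^{-1}$ comparisons of Loeper and Peyre [13], and the sequential coupling familiar from transportation inequalities [14].

## 3 Resampling assisted forecasting with a long context

We observe $x_{1:T}$ from a stationary causal solution of the model in [1],
$$
x_t=F(x_{t-1},\dots,x_{t-q})+\zeta_t,\qquad \zeta_t=G(\zeta_{t-1},\dots,\zeta_{t-s})\,\eta_t. \tag{1}
$$
Here $G=\operatorname{diag}(G_1,\dots,G_d)$, and the $\eta_t\in\mathbb R^d$ are i.i.d. with law and distribution function $P$. Write $\mu_t$ and $\sigma_t$ for the values of $F$ and of the diagonal of $G$ at time $t$. Norms of vectors are Euclidean, and $|z|$ denotes the vector of absolute values.

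### 3.1 Training stage

To isolate the error caused by resampling, we let training be perfect: $\widehat F=F$ and $\widehat G=G$. The pool then consists of the true innovations
$$Z_l=\eta_{T+1-l},\qquad l=1,\dots,n,\qquad n=T-q-s.$$
We call $Z_1,\dots,Z_M$ the *context*. Throughout,
$$4\le J\le M/8,\qquad M\le n/2. \tag{2}$$
Fix $L>0$ and $A\ge6\sqrt d$.

**Assumptions:**

1. $P$ has mean zero, and its marginal densities satisfy $(1+|z|)p_i(z)\le A$. It is the law of $\Theta(U)$, where $U$ is uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\Theta\in H^1(\mathbb T^d;\mathbb R^d)$ has $\|\nabla\Theta\|_{L^2}\le A$.
2. Each $G_i$ is continuously differentiable, with $G_i\ge1$ and $\|\nabla G_i\|\le L$.
3. There is an $L$-Lipschitz map $H:\mathbb R^{dM}\to\mathbb R^d\times[1,\infty)^d$ with the following property. If (1) is started from its stationary past at time $0$ and driven by inputs $(\eta_M,\dots,\eta_1)=e$, then
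$$\mathbf E\sup_{e\in(\operatorname{supp}P)^M}\|(\mu_{M+1},\sigma_{M+1})-H(e)\|\le n^{-1/2}.$$

Assumption 3 says that the model has memory $M$ and square-summable impulse responses. A fixed stable linear autoregression satisfies it for some $L$ once $M\ge C\log n$.

**Remark 3.1.** Assumption 1 holds for the uniform law on $[-1,1]^d$: apply the tent map $u\mapsto2\operatorname{dist}(u,\mathbb Z)$ in each coordinate and rescale. For $d\ge3$ and large $A$, it also holds for the standard Gaussian law and for the spherical $t_\nu$ law with $\nu>2d/(d-2)$.

To see this, let $R$ be the radial quantile function. On the unit ball consider the maps $R(\|x\|^d/2)\,x/\|x\|$ and $R(1-\|x\|^d/2)\,x/\|x\|$, which agree on the sphere. The first is Lipschitz. The second has gradient $O(\|x\|^{-1-d/\nu})$, which is square integrable; in the Gaussian case any $\nu$ will do. The tent map folds $2^d$ subcubes of the torus onto one cube, and [15] gives a bi-Lipschitz map from the cube to the ball that preserves uniform laws. Use each of the two maps on half of the subcubes.

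### 3.2 Forecasting stage

> **Algorithm 1.**
> 1. Independently of the data, draw indices $I_1,\dots,I_J$ uniformly by one of three schemes.
>    - **Scheme I** (ProbRes): from $\{1,\dots,n\}$ with replacement.
>    - **Scheme II:** from $\{1,\dots,n\}$ without replacement.
>    - **Scheme III:** from $\{M+1,\dots,n\}$ without replacement.
> 2. Continue (1) from the data with innovations $Z_{I_1},\dots,Z_{I_J}$, and return $x^*_{T+J}$.

Let $Q^*$ and $Q$ be the distribution functions of $x^*_{T+J}$ and $x_{T+J}$ given the data. Thus we ignore Monte Carlo error. The worst-case error of a scheme is
$$\mathcal R=\sup\ \mathbf E\sup_{y\in\mathbb R^d}|Q^*(y)-Q(y)|,$$
where the outer supremum is over all models (1) that satisfy Assumptions 1–3.

## 4 Theoretical results

### 4.1 Further discussion of Section 3

Put $K=JM/n$ and
$$
\Delta=\begin{cases}\sqrt{JM}/n,&d=1,\\ \sqrt{JM\log n}/n,&d=2,\\ n^{-1/d}\min\{K^{1/2},K^{1-1/d}\},&d\ge3.\end{cases}
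$$
Here is the intuition for $d\ge3$ and $K\ge1$. A true path has about $JMr^d$ innovations within distance $r$ of the context. The $K$ echoes therefore stand out when $r\ll n^{-1/d}$. Moving each of them by $n^{-1/d}$ costs $\sqrt K\,n^{-1/d}=\Delta$ in Euclidean norm.

Turning this into an example requires care, because a volatility function that reacts to echoes rescales its own later inputs. We let it react only at times that it will later ignore. The recursion can then be solved exactly.

### 4.2 Validity and failure of resampling

The proofs are in the Appendix. Unless stated otherwise, constants depend only on $d$, $A$ and $L$.

**Theorem 4.1.** *Assume (2), and let $\mathcal R$ be the worst-case error of Scheme I or Scheme II under Assumptions 1–3.*

*(a) For every $d\ge1$, $\mathcal R\le C(\sqrt{J/n}+\Delta)$.*

*(b) For $d\ge3$, $\mathcal R\asymp\min\{1,\sqrt{J/n}+\Delta\}$.*

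*(c) For $d\ge2$ and $n\to\infty$, $\mathcal R\to0$ if and only if $\Delta\to0$.*

**Theorem 4.2.** *Let $d\ge3$ and let $P$ be any law with mean zero, finite variance and bounded density, or let $d=2$ and let $P$ be uniform on $[-1,1]^2$. Suppose that (2) holds, $n\to\infty$ and $\liminf\Delta>0$. For all $\alpha,\varepsilon\in(0,1)$ there are $L<\infty$ and a sequence of models (1), with $F=0$ and $s=M$, such that:*

*(a) Assumptions 2 and 3 hold and the process is stationary and $M$-dependent. The function $G$ is smooth, is bounded uniformly in $n$, and depends only on the squares of past residuals.*

*(b) Under Scheme I or II, the equal-tailed $(1-\alpha)$ prediction interval for $x_{T+J,1}$ has coverage probability at most $\varepsilon$ for all large $n$.*

In these examples the pool is an exact i.i.d. sample from $P$. The conclusion of Theorem 4.1 of [1] therefore holds at rate $n^{-1/2}$, and the forecast still fails.

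**Theorem 4.3.** *Under (2) and Assumptions 1–3, Scheme III has $\mathcal R\le C\sqrt{J/n}$. If $d\ge2$, every estimator of $Q$ based on $x_{1:T}$, $F$ and $G$ has worst-case error at least $c\sqrt{J/n}$.*

**Remark 4.4.** The example behind Theorem 4.1(b) has error at least $c\min\{1,\Delta\}-C\sqrt{J/n}$, with constants free of $d$. If $d\ge\log n$ and $J=o(n)$, it is inconsistent as soon as $JM\ge n$.

## 5 Discussion

For the multivariate Lipschitz models studied here, the product of horizon and memory decides whether residual resampling is valid. The obstruction persists with perfect training and without replacement, because it comes from reusing the observations on which the forecast conditions. Scheme III removes it with no additional training.

Echoes already occur at practical sizes. The Electricity experiment in [1] has $d=370$, $T=5833$, $J=24$ and $q+s=384$, so that $J(q+s)/n\approx1.7$.

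**Limitations and Future Work.** Our lower bounds are worst-case statements, and we do not claim that the networks fitted in [1] react to echoes. The upper bounds exclude training error. For $d=2$ the threshold is exact, but below it our bounds for Schemes I and II can differ by a factor $\sqrt{\log n}$. For $d=1$ we prove only upper bounds.

## Appendix A. Proof of the upper bounds

Let $W_1,W_2$ be the Wasserstein distances and let $\lambda$ be the uniform law on $\mathbb T^d$. For $v\in\mathbb Z^d$ put $\lambda_v=4\pi^2\|v\|^2$, and let $\|f\|_{-1}^2=\sum_{v\ne0}|\hat f(v)|^2/\lambda_v$. The heat kernel $h_t$ has Fourier coefficients $e^{-t\lambda_v}$.

We use Theorems 1 and 5 of [13] on the torus. For a probability measure $\gamma$,
$$W_2(\gamma,\lambda)\le2\|\gamma-\lambda\|_{-1}. \tag{3}$$
For positive measures $\gamma,\gamma'$ of equal mass with densities at most $2$,
$$\|\gamma-\gamma'\|_{-1}\le\sqrt2\,W_2(\gamma,\gamma'). \tag{4}$$

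Let $\rho(x)$ equal $x^{-1}$, $x^{-1}\log(1+x)$ or $x^{-2/d}$ according as $d=1$, $d=2$ or $d\ge3$.

**Lemma A.1.** *Let $P$ satisfy Assumption 1, and let $P_k$ be the empirical law of $k$ independent draws from $P$. For $0<p\le1$,*
$$\mathbf E\,W_2^2\big((1-p)P+pP_k,\ P\big)\le Cp\,\rho(k/p).$$

*Proof.* Let $U_1,\dots,U_k$ be i.i.d. with law $\lambda$, and put $\gamma=(1-p)\lambda+(p/k)\sum_i\delta_{U_i}$. Replace each point mass by $h_t(\cdot-U_i)$ to obtain $\gamma_t$. Then $W_2^2(\gamma,\gamma_t)\le2dtp$, and (3) gives
$$\mathbf E\,W_2^2(\gamma_t,\lambda)\le\frac{4p^2}{k}\sum_{v\ne0}\frac{e^{-2t\lambda_v}}{\lambda_v}.$$
For $t\le1$, the sum is at most $C$, $C\log(1+1/t)$ or $Ct^{1-d/2}$ in the three cases. Taking $t=(p/k)^{2/d}$ yields $\mathbf EW_2^2(\gamma,\lambda)\le Cp\rho(k/p)$.

Given the $U_i$, let $(X,Y)$ be an optimal coupling of $\gamma$ and $\lambda$. Let $U_0\sim\lambda$ be independent of everything else. The variables $\Theta(U_i+U_0)$, $1\le i\le k$, are i.i.d. with law $P$, so we may take $P_k$ to be their empirical law. Given $U_0,\dots,U_k$, the pair $(\Theta(X+U_0),\Theta(Y+U_0))$ couples $(1-p)P+pP_k$ with $P$. Integrating over $U_0$ first, its expected cost is
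$$\mathbf E\|\Theta(X+\cdot)-\Theta(Y+\cdot)\|_{L^2}^2\le A^2\,\mathbf E\operatorname{dist}(X,Y)^2.\qquad\square$$

Call step $i$ a *repeat* if $I_i\le M$ or $I_i$ has been drawn before. Given the earlier indices, a repeat has some probability $p_i$, and its index is then uniform on some set $\mathcal S_i$. In Scheme I, $\mathcal S_i$ consists of the context and the earlier indices. In Scheme II, it is the unused part of the context. In both, (2) gives
$$\frac M{2n}\le p_i\le\frac{2M}n,\qquad \frac n2\le\frac{|\mathcal S_i|}{p_i}\le n. \tag{5}$$
Let $\mathcal E$ be the event that some step $i\le J-1$ is a repeat. Then $\Pr(\mathcal E)\le2K$. Put $\mathcal C=\sigma(Z_1,\dots,Z_M)$.

**Lemma A.2.** *Under Assumption 1, let $\nu$ be the law of $(Z_{I_1},\dots,Z_{I_{J-1}})$ given $\mathcal C$. In Schemes I and II, $\mathbf EW_1(\nu,P^{\otimes(J-1)})\le C\Delta$. In Scheme III, $\nu=P^{\otimes(J-1)}$.*

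*Proof.* Scheme III has no repeats, which proves the last claim.

For the other schemes, reveal the context, and then reveal the indices and their values one at a time. Given the past, $Z_{I_i}$ has law
$$(1-p_i)P+\frac{p_i}{|\mathcal S_i|}\sum_{l\in\mathcal S_i}\delta_{Z_l}.$$
Using fresh randomness, couple it optimally to a variable $Y_i$ whose conditional law is $P$. Then $(Y_i)_{i<J}$ has law $P^{\otimes(J-1)}$ given $\mathcal C$. The indices are independent of the pool, so Lemma A.1 applies given the indices and yields
$$\mathbf EW_2^2(\nu,P^{\otimes(J-1)})\le C\sum_{i<J}\mathbf E\big[p_i\,\rho(|\mathcal S_i|/p_i)\big]. \tag{6}$$
By (5) this is at most $CK\rho(n)$. The lemma follows unless $d\ge3$ and $K<1$.

In that case let $\nu_{\mathcal E}$ be the law obtained by also conditioning on $\mathcal E$. Conditioning on $\mathcal E^c$ gives exactly $P^{\otimes(J-1)}$, so
$$W_1(\nu,P^{\otimes(J-1)})\le2K\,W_2(\nu_{\mathcal E},P^{\otimes(J-1)}).$$
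The event $\mathcal E$ involves only the indices, and under the conditioning a repeat is still uniform on $\mathcal S_i$. Hence (6) holds for $\nu_{\mathcal E}$ with the conditional repeat probabilities.

After the first repeat these probabilities are unchanged. Such steps contribute at most $CKn^{-2/d}\le C(JM)^{-2/d}$.

If no repeat precedes step $i$, the probability becomes $p_i/\pi_i$, where $\pi_i$ is the probability of $\mathcal E$ given no repeat before $i$. By (5),
$$\pi_i\ge1-\Big(1-\frac M{2n}\Big)^{J-i}\ge\frac{(J-i)M}{4n}.$$
In particular, given $\mathcal E$, the first repeat occurs at $i$ with probability at most $(2M/n)/\pi_1\le8/(J-1)$. These steps therefore contribute at most
$$\frac C{J-1}\sum_{i<J}\big((J-i)M\big)^{-2/d}\le C(JM)^{-2/d},$$
since $2/d<1$. Thus $\mathbf EW_1(\nu,P^{\otimes(J-1)})\le CK(JM)^{-1/d}=C\Delta$. $\square$

**Proof of Theorem 4.1(a) and of the upper bound in Theorem 4.3.** By Assumption 1, the map $(\mu,\sigma)\mapsto P((y-\mu)/\sigma)$, with coordinatewise division, is $C$-Lipschitz on $\mathbb R^d\times[1,\infty)^d$, uniformly in $y$. Let $\varphi_y(z_1,\dots,z_{J-1})$ be its value at
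$$(\mu,\sigma)=H(z_{J-1},\dots,z_1,Z_1,\dots,Z_{M-J+1}).$$
This function is $\mathcal C$-measurable, is $C$-Lipschitz in $z$, and is a distribution function in $y$. Let $V(y)$ be the mean of $\varphi_y(Z_{I_1},\dots,Z_{I_{J-1}})$ over the indices.

Given the data and the earlier draws, the law of the last draw is within total variation $2J/n$ of the empirical law of the eligible pool. That empirical law has expected Kolmogorov distance $O(n^{-1/2})$ from $P$, by the Vapnik–Chervonenkis bound for orthants. Assumption 3, applied from time $T+J-M-1$, now gives
$$\mathbf E\sup_y|Q^*(y)-V(y)|+\mathbf E\sup_y\Big|Q(y)-\int\varphi_y\,dP^{\otimes(J-1)}\Big|\le C\sqrt{J/n}.$$
Also $\mathbf E[V(y)\mid\mathcal C]=\int\varphi_y\,d\nu$. Uniformly in $y$, this is within $CW_1(\nu,P^{\otimes(J-1)})$ of $\int\varphi_y\,dP^{\otimes(J-1)}$, and Lemma A.2 bounds that distance.

It remains to bound $V-\mathbf E[V\mid\mathcal C]$. Each scheme is invariant under permutations of $\{M+1,\dots,n\}$. Given $\mathcal C$, $V$ is therefore a mixture of U-statistics of order less than $J$ in $Z_{M+1},\dots,Z_n$. Those of order zero are constant. By Hoeffding's representation [6], each of the others is an average of means of at least $n/(4J)$ i.i.d. random distribution functions.

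A random distribution function is the conditional mean of $\mathbf 1\{X\le y\}$ for an auxiliary vector $X$. Jensen's inequality and the Vapnik–Chervonenkis bound thus give $\mathbf E\sup_y|V-\mathbf E[V\mid\mathcal C]|\le C\sqrt{J/n}$. $\square$

## Appendix B. Proof of the lower bound in Theorem 4.3

All remaining examples have $F=0$, $q=1$, $s=M$ and $G_2=\dots=G_d=1$. We write $z_k\in\mathbb R^d$ for the argument of $G_1$ at lag $k$.

Let $P_\vartheta$ have density $2^{-d}(1+\vartheta\cos\pi y_2)$ on $[-1,1]^d$, where $\vartheta\in\{0,1/(4\sqrt n)\}$. Composing the marginal quantile functions with the tent map verifies Assumption 1. Put $t=(J-1)^{-1/2}$, $\Lambda=\min\{1/2,L/\pi\}$ and
$$G_1(z)=1+\Lambda+\Lambda\sin\Big(t\sum_{k<J}\cos\pi z_{k,2}\Big).$$
The second coordinates of $\zeta$ and $\eta$ agree, so Assumptions 2 and 3 hold and $Q$ is nonrandom. With $X=\cos\pi U$ for $U$ uniform on $[-1,1]$,
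$$2\,\mathbf E_\vartheta|x_{T+J,1}|=1+\Lambda+\Lambda\operatorname{Im}\big(\mathbf E\cos tX+\mathrm i\,\vartheta\,\mathbf E[X\sin tX]\big)^{J-1}.$$
Here $1-t^2/4\le\mathbf E\cos tX\le1$ and $t/3\le\mathbf E[X\sin tX]\le t/2$. The power thus has modulus at least $3/4$. Its argument lies in $[0,1]$ and has order $\vartheta\sqrt J$.

The two values of $\mathbf E_\vartheta|x_{T+J,1}|$ therefore differ by at least $c\sqrt{J/n}$. Since $|x_{T+J,1}|\le2$, the two predictive laws are at Kolmogorov distance at least a quarter of this.

The data are a function of at most $T+M\le3n$ innovations, so the Kullback–Leibler divergence between their two laws is at most $3n\vartheta^2/2=3/32$. Le Cam's two-point inequality completes the proof. $\square$

## Appendix C. Proof of Theorem 4.2 and of Theorem 4.1(b, c)

### C.1 A volatility model that can be solved exactly

Fix $\beta\in(0,1/8]$. Let $\theta_1<\dots<\theta_4$ be quantiles of $|\eta_{t,2}|$ at levels $\beta,2\beta,3\beta,4\beta$. Choose smooth even functions $a,b:\mathbb R\to[0,1]$ with
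$$b=1\text{ on }[0,\theta_1],\quad b=0\text{ on }[\theta_2,\infty),\qquad a=0\text{ on }[0,\theta_3],\quad a=1\text{ on }[\theta_4,\infty).$$
Constants may now also depend on $\beta$ and $P$.

Call a Lipschitz function $\Psi:\mathbb R^{dM}\to[0,1]$ *admissible* if

- it is even in every scalar coordinate;
- it does not depend on $z_1$ or on $z_{M,1}$;
- for $k<M$, it does not depend on $z_{k,1}$ when $|z_{k+1,2}|\ge\theta_2$.

Convolve $\Psi$ with a smooth radial density to obtain $\widetilde\Psi$. Take the radius of its support less than $\theta_3-\theta_2$, and small enough that $|\widetilde\Psi-\Psi|\le1/n$. For $\Lambda>0$ define
$$G_1(z)=1+\Lambda\,a(z_{1,2})\big(1-\widetilde\Psi(z)\big). \tag{7}$$
This function is smooth, is even in every coordinate, and takes values in $[1,1+\Lambda]$.

**Lemma C.1.** *Model (7) has the stationary $M$-dependent solution $\zeta_t=G(\eta_{t-1},\dots,\eta_{t-M})\eta_t$. It satisfies Assumptions 2 and 3 whenever $\Lambda(\operatorname{Lip}a+\operatorname{Lip}\Psi)\le L$.*

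*Proof.* Consider either the stated process or any run of the recursion over $M$ steps. The vectors $\zeta_{t-k}$ and $\eta_{t-k}$ can differ only in their first coordinate, and only if $|\zeta_{t-k-1,2}|>\theta_3$. In that case $G_1$ ignores the coordinate. Hence
$$G(\zeta_{t-1},\dots,\zeta_{t-M})=G(\eta_{t-1},\dots,\eta_{t-M}).$$
So the stated process solves (1), and Assumption 3 holds with $H=(0,G_1,\dots,G_d)$ and no error. The Lipschitz bound follows from (7). $\square$

Let $\mathbf e$ and $\mathbf e^*$ be the true and simulated windows of $M$ innovations preceding time $T+J$, indexed by lag. Then $\mathbf e\sim P^{\otimes M}$. We need an admissible $\Psi$ that separates $\mathbf e^*$ from $\mathbf e$. Probabilities below refer to the data and the indices jointly, under Scheme I or II.

### C.2 Counting echoes

*Pair $i$* consists of the *datum* $z_{2i}$ and the *gate* $b_i=b(z_{2i+1,2})$. The simulated pairs and the observed pairs are
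$$\mathcal N=\{i\ge1:2i+1<J\},\qquad\mathcal O=\{k:J\le2k\le M-1\}.$$
By (2), $j=|\mathcal N|\in[J/5,J]$ and $m=|\mathcal O|\in[M/3,M]$. Let $N$ be the size of the largest matching between $\mathcal N$ and $\mathcal O$ in which matched data have the same pool index and both gates equal $1$.

**Lemma C.2.** *Put $\kappa=\beta^2/150$. Then $\Pr(N\ge\max\{1,\kappa K\})\ge c\min\{1,K\}$. This probability tends to $1$ if $K\to\infty$.*

*Proof.* The gate of a simulated pair is drawn just before its datum. Given earlier indices, the gate index is unused and outside the context with probability at least $(n-M-J)/n\ge1/3$. The datum index is then that of an unused datum of $\mathcal O$ with probability at least $(m-J)/n\ge M/(5n)$.

Consider the pairs for which both events occur. Their gates and those of their partners all have distinct pool indices. Given the indices, each of these gates equals $1$ with probability at least $\beta$, independently. So $N$ stochastically dominates a binomial variable with parameters $j$ and $\beta^2M/(15n)$, whose mean is at least $2\kappa K$. The Paley–Zygmund and Chebyshev inequalities give the two claims. $\square$

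### C.3 Detecting echoes

**Lemma C.3.** *Let $d\ge3$, let $|\eta_t|$ have density at most $D$, and let $0<\epsilon\le1/2$. Put $\tau=\Delta/\min\{1,K\}$. There is an admissible $\Psi$ with*
$$\operatorname{Lip}\Psi\le\frac C{\epsilon\tau},\qquad\mathbf E\Psi(\mathbf e)\le\sqrt{8D\epsilon^3/\kappa},$$
*such that $\Psi(\mathbf e^*)=1$ whenever $N\ge\max\{1,\kappa K\}$.*

*Proof.* Put $K_+=\max\{1,K\}$ and $r=\epsilon\min\{n,JM\}^{-1/d}$, so that $r\sqrt{K_+}=\epsilon\tau$. Define
$$\phi_{ik}=\min\Big\{b_i,\ b_k,\ \big(r-\big\||z_{2i}|-|z_{2k}|\big\|\big)_+\Big\},\qquad\Phi=\max_\pi\Big(\sum_{(i,k)\in\pi}\phi_{ik}^2\Big)^{1/2},$$
where $\pi$ ranges over matchings between $\mathcal N$ and $\mathcal O$. The terms of one matching involve disjoint variables, so $\Phi$ is $C$-Lipschitz.

By the definition of $N$, $\Phi(\mathbf e^*)\ge r\sqrt N$. Summing over all $(i,k)$ gives
$$\mathbf E\Phi(\mathbf e)^2\le r^2JM\,D(2r)^d\le8D\epsilon^3r^2K_+.$$
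Take $\Psi=\min\{1,\Phi/(r\sqrt{\kappa K_+})\}$. It ignores each datum whose gate vanishes, and so it is admissible. $\square$

In the plane, a single distance scale misses the logarithm. We combine scales through a smoothed Green function.

**Lemma C.4.** *Under the hypotheses of Theorem 4.2, for each $\delta>0$ there are admissible functions $\Psi$, with Lipschitz constants bounded in $n$, such that for large $n$*
$$\mathbf E\Psi(\mathbf e)\le\delta,\qquad\Pr(\Psi(\mathbf e^*)<1)\le\delta.$$

*Proof.* The hypotheses imply $K\to\infty$. For $d\ge3$, apply Lemmas C.2 and C.3 with $\epsilon$ small. For $d=2$ they also imply $j,m\ge cn/\log n$, and we argue in four steps.

*Step 1: the statistic.* Let $t=n^{-1/4}$. Let $\xi(u)$ be $h_t(\cdot-u)$ with the Fourier modes having $v_1=0$ removed. In the inner product of $\|\cdot\|_{-1}$,
$$\langle\xi(u),\xi(u')\rangle=g(u-u'),\qquad g(u)=\sum_{v_1\ne0}\lambda_v^{-1}e^{-2t\lambda_v}e^{2\pi\mathrm i\,v\cdot u}.$$
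We have $\ell:=g(0)\asymp\log n$ and $\|g\|_{L^2}\le C$. Moreover, $\xi(u)$ integrates to zero in the first coordinate of $u$.

Put $w_i=(2b_i-1)_+$ and $u_i=\min\{|z_{2i}|,2b_i\}$, coordinatewise. The map $z\mapsto(w,u)$ is Lipschitz and even, and it ignores each datum whose gate vanishes. On $[-1,1]^{2M}$ we have $u_i=|z_{2i}|$ whenever $w_i>0$. Define
$$X_{\mathcal N}=j^{-1/2}\sum_{i\in\mathcal N}w_i\xi(u_i),\qquad X_{\mathcal O}=m^{-1/2}\sum_{k\in\mathcal O}w_k\xi(u_k),\qquad S=\frac{\langle X_{\mathcal N},X_{\mathcal O}\rangle}{\sqrt\ell}.$$

*Step 2: a Lipschitz extension.* For $\omega\ge1$, let $\mathcal G$ be the set of $(w,u)$, with weights in $[0,1]$, on which $\|X_{\mathcal N}\|_{-1}$ and $\|X_{\mathcal O}\|_{-1}$ are at most $\omega\sqrt\ell$ and
$$\sum_{i\in\mathcal N:\,w_i>0}h_t(\cdot-u_i)\le2j,\qquad\sum_{k\in\mathcal O:\,w_k>0}h_t(\cdot-u_k)\le2m.$$
Take $(w,u),(w',u')\in\mathcal G$. Pass from the first to the second by lowering the weights to $\underline w=\min\{w,w'\}$, moving the points, and raising the weights.

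The measures $j^{-1}\sum_{\mathcal N}\underline w_ih_t(\cdot-u_i)$ and $j^{-1}\sum_{\mathcal N}\underline w_ih_t(\cdot-u_i')$ have equal mass and densities at most $2$. Their $W_2$ distance is at most $j^{-1/2}\|u-u'\|$. By (4), moving the points changes $X_{\mathcal N}$ by at most $\sqrt2\|u-u'\|$.

For the change of weights, Cauchy–Schwarz gives
$$\Big\|\sum_{\mathcal N}(w_i-\underline w_i)h_t(\cdot-u_i)\Big\|_{L^2}^2\le2j\|w-w'\|^2,$$
and the same holds with primes. Since $\|\cdot\|_{-1}\le\|\cdot\|_{L^2}$, $X_{\mathcal N}$ is $C$-Lipschitz on $\mathcal G$. The same is true of $X_{\mathcal O}$. Hence $S$ is $C\omega$-Lipschitz on $\mathcal G$. Let $\bar S(w,u)$ be a McShane extension with that constant.

*Step 3: the probability of $\mathcal G$.* We treat $\mathbf e$ and $\mathbf e^*$ together, regarding the true future innovations as additional, distinct pool elements. Let $c_l$ count the data of $\mathcal N$ with pool index $l$. In every case, $\mathbf E\sum_lc_l^2\le j+j^2/n\le2j$.

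Condition on the indices and on all second coordinates. The weights are then fixed, and the $\xi(|Z_l|)$ are independent and centred. Thus $\mathbf E\|X_{\mathcal N}\|_{-1}^2\le2\ell$ and $\mathbf E\|X_{\mathcal O}\|_{-1}^2\le\ell$.

At each frequency $v\ne0$, the Fourier coefficient of the empirical law of $(|z_{2i}|)_{i\in\mathcal N}$ has second moment at most $2/j$. Therefore
$$\mathbf E\Big\|j^{-1}\sum_{\mathcal N}h_t(\cdot-|z_{2i}|)-1\Big\|_\infty\le Ct^{-1}j^{-1/2}\to0,$$
and likewise for $\mathcal O$. Hence $\Pr(\mathcal G^c)\le3/\omega^2+o(1)$.

*Step 4: separation.* We have
$$\sqrt{jm\ell}\,S=\sum_{i\in\mathcal N,\,k\in\mathcal O}w_iw_k\,g(|z_{2i}|-|z_{2k}|).$$
Group the terms whose data have different pool indices by the unordered pair of those indices. Under the conditioning of Step 3, different groups are orthogonal. Their total thus has second moment at most $2m\|g\|_{L^2}^2\,\mathbf E\sum_lc_l^2\le Cjm$, and contributes $O_p(\ell^{-1/2})$ to $S$.

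Terms with equal indices are absent for $\mathbf e$, and they sum to at least $\ell N$ for $\mathbf e^*$. Since $K\sqrt{\ell/(jm)}\asymp\Delta$, Lemma C.2 gives a constant $c_0>0$ with
$$S(\mathbf e)=o_p(1),\qquad S(\mathbf e^*)\ge2c_0\Delta-o_p(1).$$
Take $\Psi=\min\{1,\bar S_+/(c_0\Delta)\}$, with $\omega$ so large that $3/\omega^2<\delta$. $\square$

### C.4 Completion of the proofs

**Proof of Theorem 4.2.** Use (7) with $\Psi$ from Lemma C.4 and a constant $\Lambda$. Lemma C.1 gives (a).

Choose $R$ with $\Pr(|\eta_{t,1}|>R)\le\delta$. If $\Psi(\mathbf e^*)=1$, the simulated volatility is at most $1+\Lambda/n\le2$ for large $n$. Since $Z_{I_J}\sim P$, it follows that $\Pr(|x^*_{T+J,1}|>2R)\le2\delta$. By Markov's inequality, the prediction interval lies in $[-2R,2R]$ with probability at least $1-4\delta/\alpha$.

On the true path, $a(\mathbf e_{1,2})=1$ and $\Psi(\mathbf e)<1/3$ with probability at least $1-4\beta-3\delta$. The true volatility is then at least $\Lambda/2$. The coverage probability is therefore at most
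$$4\delta/\alpha+4\beta+3\delta+\Pr(|\eta_{t,1}|\le4R/\Lambda).$$
Choose $\beta$ and $\delta$ small, then $R$, and then $\Lambda$ large. $\square$

**Proof of Theorem 4.1(b, c).** Let $P$ be uniform on $[-1,1]^d$, let $\beta=1/8$, and use (7) with $\Lambda\le1$. Put $\bar a=\mathbf Ea(\eta_{t,2})\ge1/2$.

Given the data and the first $J-2$ draws, the last two draws are within total variation $2J/n$ of two independent draws from the pool. The function $\Psi$ depends on neither of them. The pool averages of $a(Z_{l,2})$ and $|Z_{l,1}|$ are within $O(n^{-1/2})$ of $\bar a$ and $1/2$ in $L^1$. Hence
$$\mathbf E|x_{T+J,1}|-\mathbf E|x^*_{T+J,1}|=\tfrac12\Lambda\bar a\,\{\mathbf E\Psi(\mathbf e^*)-\mathbf E\Psi(\mathbf e)\}+O(\sqrt{J/n}).$$
Both variables lie in $[-2,2]$. So whenever the condition of Lemma C.1 holds,
$$\mathcal R\ge\frac\Lambda{16}\{\mathbf E\Psi(\mathbf e^*)-\mathbf E\Psi(\mathbf e)\}-C\sqrt{J/n}. \tag{8}$$

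For (b), take $\Psi$ from Lemma C.3, with $D=1$. Given $\mathcal E^c$, the window $\mathbf e^*$ has the law of $\mathbf e$, and $N\ge1$ implies $\mathcal E$. For a small enough constant $\epsilon$, Lemma C.2 therefore gives
$$\mathbf E\Psi(\mathbf e^*)-\mathbf E\Psi(\mathbf e)\ge\Pr(N\ge\max\{1,\kappa K\})-\min\{1,2K\}\,\mathbf E\Psi(\mathbf e)\ge c\min\{1,K\}.$$
The choice $\Lambda=c'\min\{1,\tau\}$ satisfies Lemma C.1 when $c'$ is small in terms of $L$. Since $\min\{1,\tau\}\min\{1,K\}=\min\{1,\Delta\}$, inequality (8) becomes
$$\mathcal R\ge c\min\{1,\Delta\}-C\sqrt{J/n}.$$
No constant in this bound depends on $d$, which proves Remark 4.4. Adding a suitable multiple of the bound $\mathcal R\ge c\sqrt{J/n}$ from Appendix B gives the lower bound in (b). The upper bound follows from (a) and $\mathcal R\le1$.

For (c), suppose first that $\Delta\to0$. Since $J\le M$, this forces $J/n\to0$, and (a) gives $\mathcal R\to0$. Otherwise, pass to a subsequence with $\liminf\Delta>0$. Take $\Psi$ from Lemma C.4 with $\delta=1/4$, and let $\Lambda$ be a constant small enough for Lemma C.1. Then (8) gives $\mathcal R\ge c-C\sqrt{J/n}$. Together with Appendix B, this keeps $\mathcal R$ away from zero along the subsequence. $\square$
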